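\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{\Large On Secure Modular Products over a Quantum MAC with Unitary Encoders: The Cost of Square Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu, Yao and Jafar showed that secure $K$-user multiplication in a large finite field has asymptotic capacity $2/K$ over a quantum multiple access channel. We determine the moduli to which this result extends. We keep their model, with unitary encoders, zero error, and a received state whose distribution depends only on the product. For fixed $K\geq2$ and $d\to\infty$, the capacity of multiplication modulo $d$ tends to $2/K$ if and only if the largest square dividing $d$ is $d^{o(1)}$. We find the asymptotic capacity for all cube-free moduli. It is $8/(5K)$ for $d=p^2$ with $p$ prime, and it is at most $8/(5K)$ for $d=2^r$. The loss is due to security alone, since without security the limit is $2/K$ for all moduli. The converse applies to every finite ring and every batch size. For two users it holds even if only the average received state is required to be secure.
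\end{abstract}

\section{Introduction}
In the private simultaneous messages setting of Feige, Kilian and Naor \cite{FKN}, users with common randomness each send one message to a server, which must learn a function of their data and nothing more. Kawachi and Nishimura \cite{KN} added quantum messages and entanglement, and Christensen and Popovski \cite{CP} used these resources for two-user products. Lu, Yao and Jafar \cite{LYJ} studied the \emph{capacity}, i.e., the number of computations per qudit when many instances are encoded together. For $K$ users they proved that secure addition modulo any $d$ has capacity $2/K$. They also proved that secure multiplication in the field $\F_d$ approaches this capacity as $d\to\infty$. Their converse ignores the security constraint, so in both cases security is asymptotically free.

{\it Motivation:} The sum result of \cite{LYJ} covers every modulus, whereas the product result covers only fields. This leaves out, for example, the multiplication of $r$-bit machine words. Can the product scheme be improved to reach $2/K$ for all large moduli, and if not, for which ones (Q1)? What replaces $2/K$ in the first remaining case, $d=p^2$ (Q2)? Is any loss caused by the function or by its secrecy (Q3)?

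The closest converse we know is classical. Shinagawa and Nuida \cite{SN} bound the cost of one two-user product modulo $d$ from below by $2\log_2\sum_{i=1}^d\gcd(i,d)$ bits. This is $(2+o(1))\log_2d$, the same to first order as the cost of sending both inputs. Other classical converses appear in \cite{FKN,DPP,AHMS}, and \cite{BCPP} shows that one instance of $K$-user AND needs $(1-o(1))K\log_2K$ bits. For quantum messages, \cite{GMPY} gives bounds based on Ne\v{c}iporuk's measure and on matrix rank, and \cite{Nishimura} rules out three-user AND with unitary encoders and one qubit per user. To our knowledge, Q1--Q3 have not been answered, even for classical messages.

{\it Contribution:} We work in the model of \cite{LYJ}, recalled in Section \ref{sec:model}. Theorem \ref{thm:ring} gives a converse for every finite ring. It also gives a scheme for commutative rings in which any two nilpotent elements multiply to zero. The scheme meets the converse within $3\log_2(4K)$ qubits per user, per computation and per local factor of the ring.

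Theorem \ref{thm:mod} specializes to $\Z_d$, with $K$ fixed and $d\to\infty$. Let $m^2$ be the largest square dividing $d$. The capacity tends to $2/K$ exactly when $\log_dm\to0$, which answers Q1. For cube-free $d$ it equals
\[
\frac{2/K}{1+\frac12\log_dm}+o(1),
\]
so the answer to Q2 is $8/(5K)$. Without security the limit is always $2/K$, which answers Q3. Table \ref{tab:summary} lists the corresponding costs. As a finite example, two users can multiply $64$-bit words with fewer than $71$ qubits per product, but need at least $79$ to do so securely. Finally, Theorem \ref{thm:two} extends the two-user converse to the weaker security condition of \cite{KN}, still with unitary encoders.

\begin{table}[htbp]
\centering
\caption{Asymptotic cost, in qudits or dits per computation, for fixed $K\geq2$. The first row is from \cite{LYJ}. The others follow from Theorem \ref{thm:mod} and Remark \ref{rem:classical}.}\label{tab:summary}
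\begin{tabular}{l|c|c|c}
\toprule
Ring & Quantum, insecure & Quantum, secure & Classical, secure\\\midrule
$\F_d$ & $K/2$ & $K/2$ & $K$\\
$\Z_{p^2}$ & $K/2$ & $5K/8$ & $5K/4$\\
$\Z_d$, $d$ cube-free & $K/2$ & $\frac K2(1+\frac12\log_dm)$ & $K(1+\frac12\log_dm)$\\
$\Z_{2^r}$ & $K/2$ & $\geq5K/8$ & $\geq5K/4$\\
\bottomrule
\end{tabular}
\end{table}

The scheme borrows the secure sum and the discrete logarithm from \cite{LYJ}, and the zero test from \cite{FKN}. Its additional ingredient is a half-length pad, used in the manner of conditional disclosure of secrets \cite{GIKM,LiSun}. The converse starts from the familiar observation that one transcript must be consistent with every input having the same output; see, e.g., \cite{FKN,SN,BCPP}. We count the output patterns obtained when two users replace their inputs by units, and carry this count over to entangled messages.

{\it Notation:} We write $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$. Rings are finite and have an identity $1\neq0$. The group of units of $\R$ is $\R^\times$. Euler's function is $\varphi$, and $\succeq$ is the positive semidefinite order.

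\section{Problem Statement}\label{sec:model}
We consider the Quantum Secure $K$-user Product problem (QSK-Prod) of \cite{LYJ}, with the field replaced by a ring $\R$ of size $d$. Throughout, $K\geq2$. For a batch size $L$, User $k$ holds $W_k\in\R^L$. The server wants the coordinatewise product $F=W_1W_2\cdots W_K$.

The users share classical randomness $Z$ and a possibly mixed state $\rho_{\rm init}$ on $\mathcal Q_1\cdots\mathcal Q_K$. Both are independent of the data, and $\rho_{\rm init}$ does not depend on $Z$. System $\mathcal Q_k$ has dimension $\delta_k$, and $\delta=\delta_1\cdots\delta_K$. User $k$ applies a unitary $U_k(W_k,Z)$ to $\mathcal Q_k$ and sends this system. The server receives a state $\rho(W,Z)$, where $W=(W_1,\ldots,W_K)$, and measures it with a POVM $\{M_f\}_{f\in\R^L}$.

A scheme is \emph{correct} if the outcome is $F$ with probability one for every $W$. It is \emph{secure} if the distribution of the random density matrix $\rho(W,Z)$ depends on $W$ only through $F$. Its rate is $L/\log_d\delta$. The capacity $C(\R)$ is the supremum of the rates of correct and secure schemes. Dropping security gives $C^{\rm ins}(\R)$. Requiring only that $\mathbb E_Z[\rho(W,Z)]$ be determined by $F$, as in \cite{KN}, gives $C^{\rm avg}(\R)$.

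Call a vector $\xi$ an \emph{$f$-vector} if $M_f\xi=\xi$, where $M_f$ acts as the identity on any purifying system. For a correct scheme, every purification of $\rho(W,Z)$ is an $F$-vector, and so is every vector in its support. An $f$-vector is annihilated by $M_{f'}$ for $f'\neq f$, so it is orthogonal to every $f'$-vector. This recovers the converse of \cite{LYJ} in the form
\begin{equation}\label{eq:basic}
C(\R)\leq C^{\rm avg}(\R)\leq C^{\rm ins}(\R)\leq2/K.
\end{equation}
Indeed, purify $\rho_{\rm init}$, fix $Z$, and set all inputs except $W_k$ to $1$. The $d^L$ resulting vectors are orthogonal. They arise from one vector by operators on $\mathcal Q_k$, so $d^L\leq\delta_k^2$.

\section{Results}

\subsection{Pre-requisite: Additive encodings}
An \emph{additive encoding} of a single product consists of a finite abelian group $\G$ and maps $g_k(W_k,Z)\in\G$ such that $Y=\sum_kg_k(W_k,Z)$ determines $F$. It is \emph{secure} if the distribution of $Y$ depends only on $F$. Encodings of this kind underlie \cite{FKN,ZhaoSun,LYJ}.

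We use \cite[Theorem 1]{LYJ}, which builds on the two-sum protocol of \cite{SH}. For every $N\geq2$, it gives a correct and secure scheme for $K$-user sums in $\Z_N$ at a cost of $\frac K2\log_2N$ qubits per sum. Apply it, with fresh randomness, to each cyclic factor of $\G$. The distribution of the received state is then determined by that of $Y$. Thus a secure additive encoding gives
\begin{equation}\label{eq:additive}
C(\R)\geq\frac{2/K}{\log_d|\G|},
\end{equation}
and an insecure one gives the same bound on $C^{\rm ins}(\R)$. For a direct product of rings we may encode the factors independently, and the group sizes multiply. The proof of \cite[Theorem 2]{LYJ} provides a secure additive encoding for $\F_q$ with
\begin{equation}\label{eq:field}
|\G|\leq(2K-1)(q-1).
\end{equation}

\subsection{QS2-Prod modulo $p^2$}
This example illustrates the idea of the scheme. The proofs do not depend on it.

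Write the inputs of Alice and Bob as $p^{\nu_A}u_A$ and $p^{\nu_B}u_B$, with units $u_A,u_B$. Without security it suffices to compute $\nu_A+\nu_B$ and $u_Au_B$. Let $e\in\Z_{p-1}$ be the discrete logarithm of $u_Au_B$ modulo $p$. If $\nu_A=\nu_B=1$, the product is zero and $e$ must be hidden. Yet neither user can erase its part of $e$, because the server needs $e$ whenever the other user holds a unit.

Draw $\pi$ uniformly from $[0:p-2]$. Split it into the two terms of its expansion in base $\lceil\sqrt p\,\rceil$, and call them $\pi_A,\pi_B$ in random order. The two pads have the same distribution, on a set of size $O(\sqrt p)$. Let $\iota$ index this set by a cyclic group, and let $\eta$ be uniform in that group. A user with valuation $1$ adds its pad to the sum carrying $e$, and adds $\iota(\text{pad})-\eta$ to a helper sum. Alice always adds $\eta$ to the helper sum. Table \ref{tab:idea} shows the result.

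\begin{table}[htbp]
\centering
\caption{Two half-length pads hide a full-length symbol.}\label{tab:idea}
\begin{tabular}{c|c|c|c|c}
\toprule
$(\nu_A,\nu_B)$ & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(1,1)$\\\midrule
Main sum & $e$ & $e+\pi_A$ & $e+\pi_B$ & $e+\pi$\\
Helper sum & $\eta$ & $\iota(\pi_A)$ & $\iota(\pi_B)$ & $\iota(\pi_A)+\iota(\pi_B)-\eta$\\
\bottomrule
\end{tabular}
\end{table}

A server that knows $\nu_A+\nu_B$ recovers $e$ in the first three columns. The two middle columns have the same distribution, and the last is uniform. The helper adds about $\frac12\log p$ to the $2\log p$ needed for the product, which suggests a rate of $4/5$. We next show that this half symbol suffices for any number of users and cannot be avoided.

\subsection{QSK-Prod over a ring}
Consider the pairs $(x,y)\in\R^2$ with $xy=0$, and identify $(x,y)$ with $(xv,v^{-1}y)$ for every $v\in\R^\times$. Let $\kappa(\R)$ be the number of equivalence classes, and define
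\[
\Gamma(\R)=|\R^\times|\sqrt{\kappa(\R)}.
\]
Both $\kappa$ and $\Gamma$ are multiplicative over direct products. The pairs $(0,0)$, $(1,0)$ and $(0,1)$ are inequivalent, so $\Gamma(\R)>1$.

\begin{theorem}\label{thm:ring}
In the model of Section \ref{sec:model}, every ring $\R$ of size $d$ satisfies
\begin{equation}\label{eq:upper}
C(\R)\leq\frac{2/K}{\log_d\Gamma(\R)}.
\end{equation}
If $\R$ is commutative, has $t$ local factors, and any two of its nilpotent elements (equal or not) multiply to zero, then also
\begin{equation}\label{eq:lower}
C(\R)\geq\frac{2/K}{\log_d\Gamma(\R)+6t\log_d(4K)}.
\end{equation}
\end{theorem}

{\it Proof:} We give the scheme first.

\subsubsection{Achievability}
By \eqref{eq:additive}, it suffices to find, for a local ring $\R$, a secure additive encoding with $|\G|\leq(4K)^6\Gamma(\R)$. For a field this follows from \eqref{eq:field}. Otherwise $\R$ has a maximal ideal $J\neq0$ with $J^2=0$. Write $\R/J=\F_q$. Then $J$ is an $\F_q$-vector space of some dimension $n\geq1$.

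The zero-product pairs are (unit, $0$), ($0$, unit), and all of $J\times J$. The units act on $J\times J$ through $\F_q^\times$, and this action of $\F_q^\times$ is free away from the origin. Hence
\begin{equation}\label{eq:local}
|\R^\times|=(q-1)q^n,\qquad\kappa(\R)=3+\frac{q^{2n}-1}{q-1},\qquad\Gamma(\R)\geq\tfrac12q^{2n+1/2}.
\end{equation}

Since $|1+J|=q^n$ is coprime to $q-1$, we have $\R^\times=\langle\tau\rangle\times(1+J)$, where $\tau$ has order $q-1$ and its residue generates $\F_q^\times$. Let $\mathcal S$ contain one nonzero vector from each line of $J$. User $k$ represents its input uniquely as follows.
\begin{itemize}
\item A unit is $\tau^{e_k}(1+w_k)$, with $e_k\in\Z_{q-1}$ and $w_k\in J$. Set $\nu_k=0$.
\item A nonzero element of $J$ is $\tau^{e_k}s_k$, with $e_k\in\Z_{q-1}$ and $s_k\in\mathcal S$. Set $\nu_k=1$.
\item For the input $0$, set $e_k=0$ and $\nu_k=2$.
\end{itemize}
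Let $\nu=\sum_k\nu_k$ and $e=\sum_ke_k\in\Z_{q-1}$. Because $J^2=0$,
\begin{equation}\label{eq:cases}
F=\begin{cases}
\tau^e\big(1+\sum_kw_k\big),&\nu=0,\\
\tau^es_j,&\nu=1\text{ and }\nu_j=1,\\
0,&\nu\geq2.
\end{cases}
\end{equation}
Conversely, $F$ determines which case holds. It also determines $(e,\sum_kw_k)$ in the first case and $(e,s_j)$ in the second.

The encoding has four components, all of which are always sent. Every random choice below is part of $Z$, and separate choices are independent.

\noindent{\bf Phase I (the case):} By Bertrand's postulate, choose a prime $p_1\in(2K,4K]$. Draw $r_0,r_1$ uniformly from $\F_{p_1}^\times$. User $k$ contributes $(r_0\nu_k,r_1\nu_k)$, and User $1$ also contributes $(0,-r_1)$. The sum is
\[
Y_1=\big(r_0\nu,\;r_1(\nu-1)\big)\in\F_{p_1}^2.
\]
This is the zero test of \cite{FKN}, applied twice.

\noindent{\bf Phase II (the part in $1+J$):} A user with $\nu_k=0$ contributes $w_k$. Every other user contributes a fresh uniform element of $J$. The sum is $Y_2\in J$.

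\noindent{\bf Phase III (the padded exponent):} Let $\beta=\lceil\sqrt q\,\rceil$, and choose a prime $p_2\in(K\beta,2K\beta]$. Draw $(z_1,\ldots,z_K)$ uniformly from the tuples in $\Z_{q-1}^K$ with sum zero. Represent $e_k+z_k$ by an integer in $[0:q-2]$, and let $D_k\in\F_{p_2}^2$ be its two digits in base $\beta$. The sum $D=\sum_kD_k$ has no wraparound, so it determines $e$. The tuple $(e_k+z_k)_k$ is uniform subject to having sum $e$, so the distribution of $D$ depends only on $e$.

Draw a uniform permutation $(\theta_1,\ldots,\theta_K)$ of $[K]$ and uniform $\lambda_1,\ldots,\lambda_K\in\F_{p_2}$. The pad of User $k$ is
\[
\pi_k=\begin{cases}
(0,0),&\nu_k=0,\\
\lambda_k(1,\theta_k),&\nu_k=1,\\
\text{a fresh uniform vector},&\nu_k=2.
\end{cases}
\]
User $k$ contributes $D_k+\pi_k$. The sum is $Y_3=D+\sum_k\pi_k\in\F_{p_2}^2$.

\noindent{\bf Phase IV (the helper):} Choose a prime $p_3\in(|\mathcal S|Kp_2,\,2|\mathcal S|Kp_2]$ and a fixed injection $\iota\colon\mathcal S\times[K]\times\F_{p_2}\to\F_{p_3}$. Draw $\eta$ uniformly from $\F_{p_3}$. User $k$ contributes $0$ if $\nu_k=0$, contributes $\iota(s_k,\theta_k,\lambda_k)-\eta$ if $\nu_k=1$, and contributes a fresh uniform element if $\nu_k=2$. User $1$ also contributes $\eta$. The sum is $Y_4\in\F_{p_3}$.

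\noindent{\bf Correctness:} Since $0\leq\nu\leq2K<p_1$, the zeros of $Y_1$ identify the case in \eqref{eq:cases}. If $\nu=0$, then $Y_2=\sum_kw_k$ and $Y_3=D$. If $\nu=1$ and $\nu_j=1$, then $Y_4=\iota(s_j,\theta_j,\lambda_j)$. This reveals $s_j$ and the only pad, and hence $D$. If $\nu\geq2$, the server outputs $0$.

\noindent{\bf Security:} Fix the inputs. Then $Y_1$ is independent of $(Y_2,Y_3,Y_4)$, and its distribution depends only on the case. For the other three components there are four possibilities.
\begin{enumerate}
\item If $\nu=0$, they equal $(\sum_kw_k,D,\eta)$. This distribution depends only on $F$.
\item If $\nu=1$ and $\nu_j=1$, then $Y_2$ is uniform and independent of
\[
(Y_3,Y_4)=\big(D+\lambda_j(1,\theta_j),\;\iota(s_j,\theta_j,\lambda_j)\big).
\]
For every $j$, the pair $(\theta_j,\lambda_j)$ is uniform and independent of $D$. The distribution therefore depends only on the values of $e$ and $s_j$, and not on the index $j$.
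\item If some input is zero, that user's fresh contributions make $(Y_2,Y_3,Y_4)$ uniform.
\item Otherwise $c\geq2$ users have $\nu_k=1$, and the rest hold units. Again $Y_2$ is uniform and independent of $(Y_3,Y_4)$. Two of the pads are independent uniform points on distinct lines of $\F_{p_2}^2$, given $\theta$, so $Y_3$ is uniform. The mask $\eta$ enters only $Y_4$, with coefficient $1-c\neq0$ in $\F_{p_3}$. Thus $(Y_2,Y_3,Y_4)$ is uniform, as in 3).
\end{enumerate}

\noindent{\bf Rate:} We have $\beta\leq\sqrt{2q}$ and $|\mathcal S|=(q^n-1)/(q-1)\leq2q^{n-1}$. Using \eqref{eq:local},
\[
|\G|=p_1^2\,q^n\,p_2^2\,p_3\leq32K^3q^n|\mathcal S|\,p_2^3\leq2^{21/2}K^6q^{2n+1/2}\leq(4K)^6\Gamma(\R).
\]
This proves \eqref{eq:lower}.

\subsubsection{Converse}
We need one matrix inequality. Its hypothesis concerns each vector separately, and not the sum of their projectors.

\begin{lemma}\label{lem:trace}
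Let $\phi_1,\ldots,\phi_s$ be orthonormal vectors in a finite-dimensional space. If positive semidefinite operators $N,T$ satisfy $N\succeq\phi_i\phi_i^\dagger$ and $T\succeq\phi_i\phi_i^\dagger$ for every $i$, then $\tr(NT)\geq s$.
\end{lemma}
\begin{proof}
Assume $s\geq1$. By adding $\epsilon I$ and letting $\epsilon\downarrow0$, we may take $N$ and $T$ invertible. Let $\Phi$ have columns $\phi_i$, and put $N_0=\Phi^\dagger N^{-1}\Phi$. The hypothesis gives $\phi_i^\dagger N^{-1}\phi_i\leq1$, so $\det N_0\leq1$ by Hadamard's inequality. The operator $N^{-1/2}\Phi N_0^{-1}\Phi^\dagger N^{-1/2}$ is an orthogonal projector, so $N\succeq\Phi N_0^{-1}\Phi^\dagger$. Define $T_0$ in the same way. Since $\Phi^\dagger\Phi=I$,
\[
\tr(NT)\geq\tr(N_0^{-1}T_0^{-1})\geq s\,(\det N_0\det T_0)^{-1/s}\geq s.
\]
The middle step is the arithmetic--geometric mean inequality for the eigenvalues of $N_0^{-1}T_0^{-1}$, which are positive.
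\end{proof}

We show that every correct and secure scheme satisfies
\begin{equation}\label{eq:pair}
\delta_j\delta_k\geq\Gamma(\R)^L\qquad\text{for all }j<k.
\end{equation}
Multiplying over all pairs gives $\delta\geq\Gamma(\R)^{LK/2}$, which is \eqref{eq:upper}. A batch of $L$ products is one product in $\R^L$, and $\Gamma(\R^L)=\Gamma(\R)^L$. We may therefore assume $L=1$.

Call Users $j$ and $k$ Alice and Bob, with encoders $U_A,U_B$ and dimensions $\delta_A,\delta_B$. Fix all other inputs to $1$. Write $\rho(x,y,z)$ for the received state when Alice holds $x$, Bob holds $y$, and $Z=z$.

\noindent{\bf Step 1 (one state, many explanations):} Let $\mathcal H$ contain one pair from each of the $\kappa(\R)$ classes. All these pairs have output $0$. By security, there is a single matrix $\rho$ such that every $h=(x,y)\in\mathcal H$ has a value $z_h$ of $Z$ with $\rho(x,y,z_h)=\rho$.\footnote{This is immediate for discrete $Z$. In general, replace $Z$ by the list of all encoding unitaries, restricted to the compact support of its distribution. Correctness is a closed condition, so it holds on this whole support. The possible values of $\rho(x,y,Z)$ then form exactly the support of its distribution.} Fix a purification $\psi$ of $\rho$. For $h=(x,y)\in\mathcal H$ and $u,v\in\R$, define the local unitaries
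\[
A_{h,u}=U_A(u,z_h)U_A(x,z_h)^\dagger,\qquad B_{h,v}=U_B(v,z_h)U_B(y,z_h)^\dagger.
\]
The vector $A_{h,u}B_{h,v}\psi$ purifies $\rho(u,v,z_h)$. Also $A_{h,x}=I$ and $B_{h,y}=I$. By correctness,
\begin{equation}\label{eq:labels}
A_{h,u}\psi\text{ is a $uy$-vector},\quad A_{h,u}B_{h,v}\psi\text{ is a $uv$-vector},\quad B_{h,v}\psi\text{ is an $xv$-vector}.
\end{equation}
If $u$ and $v$ are units, these three outputs determine $h$, because
\begin{equation}\label{eq:class}
\big(xv,\;(uv)^{-1}(uy)\big)=(xv,\;v^{-1}y)
\end{equation}
lies in the class of $h$.

\noindent{\bf Step 2 (orthogonal families):} There are $\Gamma(\R)^2$ triples $(h,u,v)\in\mathcal H\times\R^\times\times\R^\times$. Partition them into the sets
\[
\mathcal I_{a,b}=\{(h,u,v):h=(x,y),\;uy=a,\;uv=b\},\qquad a\in\R,\;b\in\R^\times.
\]
For fixed $(a,b)$, the vectors $B_{h,v}\psi$ indexed by $\mathcal I_{a,b}$ are orthonormal. To see this, take two distinct triples in $\mathcal I_{a,b}$. If their first entries differ, then their outputs $xv$ differ by \eqref{eq:class}, and \eqref{eq:labels} gives orthogonality. If they share $h$, their last entries $v,v'$ differ, since $u=bv^{-1}$. The unitary $A_{h,1}$ then maps the two vectors to a $v$-vector and a $v'$-vector, which are orthogonal.

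\noindent{\bf Step 3 (two dominating operators):} Let $\mathcal V_A$ consist of all vectors obtained from $\psi$ by a linear operator on Alice's system. Define $\mathcal V_B$ likewise for Bob. The $a$-vectors in $\mathcal V_A$ form a subspace, of dimension $n_a$ say. These subspaces are mutually orthogonal, so
\begin{equation}\label{eq:dim}
\sum_an_a\leq\dim\mathcal V_A\leq\delta_A^2.
\end{equation}
Choose operators $G_{a,i}$, $i\in[n_a]$, on Alice's system such that the vectors $G_{a,i}\psi$ form an orthonormal basis of the $a$th subspace. Define positive semidefinite operators $N_{a,b}$ and $T$ on $\mathcal V_B$ by
\[
\xi^\dagger N_{a,b}\,\xi=\sum_{i=1}^{n_a}\big\|M_b^{1/2}G_{a,i}\xi\big\|^2,\qquad T=\sum_P(P\psi)(P\psi)^\dagger.
\]
Here $P$ ranges over the $\delta_B^2$ generalized Pauli operators on Bob's system.

Fix $(h,u,v)\in\mathcal I_{a,b}$, and write $A=A_{h,u}$ and $\phi=B_{h,v}\psi$. The coefficients of the unitary $B_{h,v}$ in the Pauli basis have squared moduli summing to one. The Cauchy--Schwarz inequality therefore gives $T\succeq\phi\phi^\dagger$.

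Next, $A\psi$ is a unit $a$-vector in $\mathcal V_A$. Thus $A\psi=\sum_ic_iG_{a,i}\psi$ with $\sum_i|c_i|^2=1$. Operators of Alice and Bob commute, so $A\xi=\sum_ic_iG_{a,i}\xi$ for \emph{every} $\xi\in\mathcal V_B$. Moreover, $A\phi$ is a unit $b$-vector, so it is fixed by $M_b^{1/2}$. Two applications of Cauchy--Schwarz give
\[
\xi^\dagger N_{a,b}\,\xi\geq\big\|M_b^{1/2}A\xi\big\|^2\geq\big|(A\phi)^\dagger M_b^{1/2}A\xi\big|^2=|\phi^\dagger\xi|^2.
\]
Hence $N_{a,b}\succeq\phi\phi^\dagger$ as well.

\noindent{\bf Step 4 (counting):} By Steps 2 and 3, Lemma \ref{lem:trace} gives $|\mathcal I_{a,b}|\leq\tr(N_{a,b}T)$. Consequently,
\begin{align}
\Gamma(\R)^2=\sum_{a,b}|\mathcal I_{a,b}|
&\leq\sum_a\sum_{i=1}^{n_a}\sum_P\sum_b\big\|M_b^{1/2}G_{a,i}P\psi\big\|^2\notag\\
&\leq\sum_a\sum_{i=1}^{n_a}\sum_P\|G_{a,i}P\psi\|^2\label{eq:c1}\\
&=\delta_B^2\sum_an_a\;\leq\;\delta_A^2\delta_B^2.\label{eq:c2}
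\end{align}
Inequality \eqref{eq:c1} uses $\sum_bM_b\preceq I$. Line \eqref{eq:c2} uses $\|G_{a,i}P\psi\|=\|PG_{a,i}\psi\|=1$ and then \eqref{eq:dim}. This proves \eqref{eq:pair}. \hfill$\blacksquare$

\begin{remark}\label{rem:classical}
For classical messages without entanglement, both bounds of Theorem \ref{thm:ring} hold with $1/K$ in place of $2/K$. For achievability, each user sends its element of $\G$ plus a uniformly random additive share of zero. For the converse, fix a transcript with output $0$ and choose $z_h$ as in Step 1. Map $(h,u,v)$ to the messages that Alice and Bob send on inputs $u,v$ with randomness $z_h$. Together with the fixed transcript, these messages determine $(uy,uv,xv)$, and hence $h$. Given $z_h$, both encoders are injective, so the messages also determine $u$ and $v$. The product of the two alphabet sizes is therefore at least $\Gamma(\R)^{2L}$.
\end{remark}

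\begin{remark}\label{rem:rings}
For $\R=\F_q[X_1,\ldots,X_n]/(X_1,\ldots,X_n)^2$, with $n\geq1$ and $K$ fixed, Theorem \ref{thm:ring} and \eqref{eq:local} give
\[
\lim_{q\to\infty}C(\R)=\frac2K\cdot\frac{2n+2}{4n+1}.
\]
The converse also applies to $\R=\F_q^{n\times n}$. The column space of $x$ and the row space of $y$ are invariants of the class of $(x,y)$. With $s=\lfloor n/2\rfloor$, all pairs of such spaces of dimensions $s$ and $n-s$ occur: support $x$ on its first $s$ columns and $y$ on its last $n-s$ rows. Thus $\kappa(\R)\geq q^{2s(n-s)}$. Since $|\R^\times|\geq q^{n^2}/4$, secure matrix multiplication has capacity at most $8/(5K)+o(1)$ as $n\to\infty$, over any finite field.
\end{remark}

\subsection{QSK-Prod modulo $d$}

\begin{theorem}\label{thm:mod}
Fix $K\geq2$, and let $m$ be the largest integer with $m^2\mid d$. In the model of Section \ref{sec:model}, the following hold along any sequence of moduli $d\to\infty$.
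\begin{enumerate}
\item[(a)] We have
\[
C(\Z_d)\leq\frac{2/K}{1+\frac12\log_dm}+o(1),
\]
with equality if the moduli are cube-free. In particular, $C(\Z_{p^2})\to8/(5K)$ over primes $p$, and $\limsup_rC(\Z_{2^r})\leq8/(5K)$.
\item[(b)] $C(\Z_d)\to2/K$ if and only if $\log_dm\to0$.
\item[(c)] $C^{\rm ins}(\Z_d)\to2/K$.
\end{enumerate}
\end{theorem}

{\it Proof:} The local factors of $\Z_d$ are the rings $\Z_{p^r}$, where $p^r$ ranges over the $t$ prime powers in the factorization of $d$. Since $t!\leq d$, we have $t=o(\log d)$.

\subsubsection{Achievability}
For (a), let $d$ be cube-free, so that \eqref{eq:lower} applies. We have $\kappa(\Z_p)=3$, and \eqref{eq:local} gives $\kappa(\Z_{p^2})=p+4\leq3p$. Hence $\kappa(\Z_d)\leq3^tm$ and $\log_d\Gamma(\Z_d)\leq1+\frac12\log_dm+o(1)$. The term $6t\log_d(4K)$ is also $o(1)$.

For (b), write $d=d_1d_2$, where $d_1$ is the product of the primes that divide $d$ exactly once. The factors are coprime. Also $d_2\leq m^3$, since $r\leq3\lfloor r/2\rfloor$ for $r\geq2$. For $\Z_{d_1}$, use \eqref{eq:field}. For $\Z_{d_2}$, use the following encoding from \cite{IK,CFIK}.

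Let $H$ be the $K\times K$ matrix with diagonal $W_1,\ldots,W_K$, with $-1$ on the subdiagonal, and with zeros elsewhere. Draw independent uniform upper unitriangular matrices $S_1,S_2$. Then $Y=S_1HS_2$ is a sum of terms that each depend on at most one input, and $\det Y=F$. To check security, add $W_k$ times column $k-1$ of $H$ to column $k$, for $k=2,\ldots,K$ in order. Then use the lower rows to clear the first $K-1$ entries of the first row. What remains is the subdiagonal and the entry $F$ in the top right corner. These operations are multiplications by upper unitriangular matrices, so the distribution of $Y$ depends only on $F$.

The combined encoding has $|\G|\leq(2K)^t\,d\,m^{3K^2}$. If $\log_dm\to0$, then \eqref{eq:additive} gives $C(\Z_d)\geq2/K-o(1)$.

For (c), write each input modulo $p^r$ as $p^{\nu_k}u_k$, with $\nu_k\in[0:r]$ and $u_k$ a unit. The product is determined by $\sum_k\nu_k$ and $\prod_ku_k$. This is an additive encoding in $\Z_{Kr+1}\times\Z_{p^r}^\times$. Over all local factors, $|\G|\leq dK^t\prod(r+1)$. The last product is the number of divisors of $d$, which is $d^{o(1)}$. Thus $C^{\rm ins}(\Z_d)\geq2/K-o(1)$.

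\subsubsection{Converse}
Because $m^2\mid d$, the pairs $(cd/m,\;d/m)$ with $c\in[0:m-1]$ all have product zero. A unit that fixes $d/m$ fixes all its multiples, so these pairs are inequivalent. Therefore
\begin{equation}\label{eq:gammad}
\Gamma(\Z_d)\geq\varphi(d)\sqrt m\geq2^{-t}d\sqrt m.
\end{equation}
Substituting in \eqref{eq:upper} proves the inequality in (a), and hence the ``only if'' part of (b). The remaining upper bounds are \eqref{eq:basic}. \hfill$\blacksquare$

\begin{remark}
For $K=2$ and $d=2^{64}$, the encoding in (c) costs $63+\log_2129<71$ qubits per product. By \eqref{eq:pair} and \eqref{eq:gammad}, a secure scheme costs at least $63+16=79$. By Remark \ref{rem:classical}, two classical users need $\frac52r-O(1)$ bits per secure product modulo $2^r$, even in batches. This raises the leading constant in the bound of \cite{SN} from $2$ to $\frac52$.
\end{remark}

\subsection{QS2-Prod with a secure average state}
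Step 1 of the converse used the distribution of $\rho(W,Z)$. For two users its mean suffices, because the server can sample the three outputs in \eqref{eq:labels}, with small but sufficient probability, by one measurement.

\begin{theorem}\label{thm:two}
For $K=2$ and unitary encoders, every ring $\R$ of size $d$ satisfies
\[
C^{\rm avg}(\R)\leq1/\log_d\Gamma(\R).
\]
Thus Theorems \ref{thm:ring} and \ref{thm:mod} hold for $C^{\rm avg}$ when $K=2$. Moreover, for $K=2$, both $C$ and $C^{\rm avg}$ have infimum $1/2$ over all commutative rings.
\end{theorem}

{\it Proof:}
\subsubsection{Achievability}
All earlier schemes remain valid by \eqref{eq:basic}. For an arbitrary commutative ring we use the standard masking identity $xy=(x+r)y-ry$, with $r$ uniform in $\R$. Let $\G$ be the multiplicative group of polynomials $1+aX+bX^2$ in $\R[X]/(X^3)$. Alice, holding $x$, contributes $1+(x+r)X$. Bob, holding $y$, contributes $1+yX-ryX^2$. The group operation gives $1+(x+y+r)X+xyX^2$, whose middle coefficient is uniform. This is a secure encoding with $|\G|=d^2$, so $C(\R)\geq1/2$.

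\subsubsection{Converse}
As before, assume $L=1$. Identify vectors of $\mathcal Q_1\mathcal Q_2$ with $\delta_1\times\delta_2$ matrices, so that $U\otimes V$ maps $\Psi$ to $U\Psi V^{\mathsf T}$. Choose an orthonormal basis $E_1,\ldots,E_\delta$ with labels $f(i)\in\R$, such that every $a$-vector is spanned by basis elements labeled $a$. This is possible because vectors with different outputs are orthogonal.

Every orthonormal basis satisfies $\sum_jE_jE_j^\dagger=\delta_2I$ and $\sum_iE_i^\dagger E_i=\delta_1I$. It follows that $\sum_{i,j}\|\Psi E_i^\dagger E_j\|_2^2=\delta\|\Psi\|_2^2$. The linear map
\[
\Lambda(\Psi)=\Big(\delta^{-1/2}\tr\big(E_l^\dagger\Psi E_i^\dagger E_j\big)\Big)_{i,j,l\in[\delta]}
\]
is therefore an isometry. Let the server apply $\Lambda$, measure $(i,j,l)$, and put $(a,b,c)=(f(i),f(j),f(l))$. If $b$ is a unit and $cb^{-1}a=0$, it guesses the class of $(c,b^{-1}a)$. Otherwise it makes no guess.

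Suppose the inputs are $(x,y)$ with $xy=0$. Condition on $Z=z$ and on a unit eigenvector $\Psi$ of $\rho_{\rm init}$ with positive eigenvalue. Let $\Psi_{u,v}=U_1(u,z)\Psi U_2(v,z)^{\mathsf T}$, which is a $uv$-vector. For units $u,v$, define
\[
\Theta_{u,v}=\Psi_{u,y}\otimes\overline{\Psi_{u,v}}\otimes\Psi_{x,v},
\]
where coordinates and complex conjugation are taken in the basis $(E_i)$. These vectors have three properties.

First, they are orthonormal. The inner product of $\Psi_{u,y}$ and $\Psi_{u',y}$ equals that of $\Psi_{u,1}$ and $\Psi_{u',1}$, which vanishes for $u\neq u'$. The third factor handles $v\neq v'$ in the same way.

Second, $\Theta_{u,v}$ is supported on outcomes with labels $(uy,uv,xv)$. By \eqref{eq:class}, every such outcome gives the correct guess.

Third, the encoding unitaries cancel in the overlap:
\[
\Theta_{u,v}^\dagger\Lambda(\Psi_{x,y})
=\frac{\tr\big(\Psi_{x,v}^\dagger\Psi_{x,y}\Psi_{u,y}^\dagger\Psi_{u,v}\big)}{\sqrt\delta}
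=\frac{\tr\big((\Psi^\dagger\Psi)^2\big)}{\sqrt\delta}\geq\frac1\delta.
\]
The last step holds because $\Psi^\dagger\Psi$ has trace one and rank at most $\min(\delta_1,\delta_2)\leq\sqrt\delta$.

By Bessel's inequality, the guess is correct with probability at least $|\R^\times|^2/\delta^2$. The bound persists after averaging over $z$ and $\Psi$. However, the average received state is the same for all zero-product pairs, and so is the distribution of the guess. Some class is guessed with probability at most $1/\kappa(\R)$. Taking $(x,y)$ in that class gives $\delta\geq\Gamma(\R)$, as required.

Finally, apply this bound to the commutative rings of Remark \ref{rem:rings}. Letting $q\to\infty$ and then $n\to\infty$ shows that the infimum is $1/2$. \hfill$\blacksquare$

\section{Conclusion}
In the model of \cite{LYJ}, the asymptotic capacity $2/K$ of secure field multiplication extends to exactly those moduli whose square part is $d^{o(1)}$. The obstruction is a pair of nonzero inputs with product zero. Their contents must be disclosed or hidden according to a condition that neither user can test. For $\Z_{p^2}$, the converse and the half-length pads agree that this increases the cost by one quarter.

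Several questions remain. The exact asymptotic capacity modulo $p^r$ is open for $r\geq3$; for two users and $d=2^r$, our bounds are $1/2$ and $4/5$. We have not proved the converse for $K\geq3$ when only the average state is secure, or for encoders that keep part of their quantum systems. The dependence of the capacity on $K$ over a fixed field is also not settled here.

\end{document}
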